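# OPTIMAL ADAPTIVE ESTIMATION OF A QUADRATIC FUNCTIONAL FROM INDIRECT OBSERVATIONS, WITH OR WITHOUT ZEROS IN THE NOISE SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\int f^2$ from $n$ copies of $Y=X+\varepsilon$, where $X$ has unknown density $f$ and the characteristic function of the independent error $\varepsilon$ decays like $|t|^{-\gamma}$. When this function does not vanish, we remove one logarithm from each variance term in the oracle inequality of Sacko (2024). This gives the optimal adaptive rate, and efficiency in the regular case. We then allow zeros of any fixed order and determine the minimax rate on Sobolev-Hermite balls of regularity $s>1/2$, up to logarithms for at most one value of $s$ and up to constants otherwise. Two new regimes appear, and in both of them adaptation costs nothing. For uniform errors, a single estimator attains the minimax rate $n^{-4s/(s+4)}\vee n^{-1}$ for all $s>1/2$.

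**Key words:** Adaptation; Deconvolution; Minimax rate; Quadratic functional; Sobolev-Hermite ball; Uniform noise.

## 1. INTRODUCTION

**Bibliographical context.** We observe
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
All the variables $X_i,\varepsilon_i$ are independent. The $X_i$ have an unknown density $f\in\mathbb L^2(\mathbb R)$, and the $\varepsilon_i$ have a known density $f_\varepsilon$, with Fourier transform $f_\varepsilon^*$. The target is
$$\theta=\theta(f)=\int_{\mathbb R}f^2(x)\,dx .$$

For direct observations, Bickel and Ritov (1988) found the minimax rate and its elbow. Efromovich and Low (1996) showed that below the elbow adaptation forces one to replace $n$ by $n/\sqrt{\log n}$. Laurent (2005) and Giné and Nickl (2008) attain this adaptive rate in the density model.

In Model (1) with $|f_\varepsilon^*(t)|\asymp(1+|t|)^{-\gamma}$, Butucea (2007) obtained the minimax rate on Sobolev balls of regularity $s$. In mean squared error it is $n^{-8s/(4s+4\gamma+1)}\vee n^{-1}$. She conjectured that the Efromovich-Low loss is again the price of adaptation. Sacko (2024, Theorem 4.1) proved an oracle inequality for a Hermite projection estimator, which gives the adaptive bound
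$$\Big(\frac{\log n}{n}\Big)^{\frac{8s}{4s+4\gamma+1}}\vee\frac{\log n}{n} \tag{2}$$
for bounded densities in a Sobolev-Hermite ball. The penalty constant there depends on unknown norms of $f$. Neubert, Comte and Johannes (2024) obtain oracle rates up to logarithms for multiplicative errors, and Chesneau (2011) studies adaptation in a Gaussian white noise version of the problem.

These works on indirect observations divide by the transform of the noise, which must not vanish. This excludes uniform, triangular and Epanechnikov errors. Zeros have been studied for the estimation of $f$ itself, by Hall and Meister (2007), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) among others. The last two papers show that their effect depends on the tails of $f$. We know of no corresponding rate for $\theta(f)$.

**Contributions.** We construct a block thresholding estimator whose thresholds involve no unknown constant, and prove the following.

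1. Under Sacko's ordinary smooth assumption, it satisfies his oracle inequality with one logarithm fewer in each variance term. The bound (2) becomes $(\sqrt{\log n}/n)^{8s/(4s+4\gamma+1)}\vee n^{-1}$, and the estimator is efficient for $s>\gamma+1/4$. A matching lower bound, under a condition on the derivatives of $f_\varepsilon^*$, confirms Butucea's conjecture.
2. If $f_\varepsilon^*$ has asymptotically periodic zeros of order $r\ge1$ and $s>1/2$, the minimax rate on Sobolev-Hermite balls is
$$\psi_n(s)=n^{-1}\vee n^{-\frac{8s}{4s+4\gamma+1}}\vee n^{-\frac{4s}{s+2\gamma+2r}}\vee n^{-\frac{4s+2}{2s+4r-1}}. \tag{3}$$
For at most one value of $s$ we prove this only up to logarithms.
3. The two new terms in (3) are attained adaptively with no logarithmic loss. The reason is that the least favourable densities in these regimes have heavy tails, which can be seen in the sample.

**Organization of paper.** Section 2 gives the assumptions and splits $\theta$ into blocks. Minimax rates are in Section 3, adaptive results in Section 4, and examples in Section 5. Section 6 lists what remains open. Section 7 contains the proofs, and the Appendix states the concentration inequalities they use.

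## 2. HERMITE BASIS AND REGULARITY SPACES, METHODOLOGY

### 2.1. Hermite basis and regularity spaces

*2.1.1. Notation.* We write $h^*(t)=\int e^{\mathrm itx}h(x)dx$, $\langle x\rangle=(1+x^2)^{1/2}$, $f_Y=f\star f_\varepsilon$ and $\ell=\log n$. Hilbert norms are denoted by $\|\cdot\|$. Complex Hilbert spaces are treated as real ones, with the real part of the scalar product. For a random variable, $\|\xi\|_{\mathbb P}=(\mathbb E\xi^2)^{1/2}$. For vectors of indices, $|\cdot|$ is the sum of the absolute values of the coordinates.

The constants $c,C>0$ change from line to line. They depend only on the noise, the class of densities, and the fixed cut-off functions below. All statements are for $n$ large enough. We take $n=2N$, discarding one observation if necessary.

*2.1.2. The Hermite basis.* The orthonormal Hermite functions $(\varphi_k)_{k\ge0}$ satisfy
$$\varphi_k^*=\sqrt{2\pi}\,\mathrm i^k\varphi_k,\qquad x\varphi_k=\sqrt{(k+1)/2}\,\varphi_{k+1}+\sqrt{k/2}\,\varphi_{k-1}. \tag{4}$$
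Let $S_m$ be the span of $\varphi_0,\dots,\varphi_{m-1}$, and $f_m$ the projection of $f$ on $S_m$.

*2.1.3. Regularity spaces.* For $s>0$ put $|h|_s^2=\sum_kk^s\langle h,\varphi_k\rangle^2$. The Sobolev-Hermite ball $W_H^s(L)$ consists of the densities with $|f|_s^2\le L$. The Sobolev ball $W^s(L)$ consists of the densities with $\|\langle t\rangle^sf^*\|^2\le L$. We use the classical equivalence
$$\|h\|+|h|_s\asymp\|\langle x\rangle^sh\|+\|\langle t\rangle^sh^*\| \tag{5}$$
(Yajima and Zhang, 2004, Lemma 2.4). Since $|\langle f,\varphi_0\rangle|\le1$ for a density, the right side of (5) is bounded on $W_H^s(L)$. In particular $W_H^s(L)\subset W^s(L')$ for some $L'$.

*2.1.4. Assumptions on the noise.* Let $\gamma>1/2$.

- **(N$_0$)** $|f_\varepsilon^*(t)|\asymp\langle t\rangle^{-\gamma}$.

This is exactly the ordinary smooth, square integrable noise of Sacko (2024). We also use:

- **(D)** $f_\varepsilon^*$ is smooth and $|(f_\varepsilon^*)^{(i)}(t)|\le C_i\langle t\rangle^{-\gamma}$ for every $i\ge0$.
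- **(N$_r$)**, for an integer $r\ge1$. Condition (D) holds, $f_\varepsilon(x)\le C_M\langle x\rangle^{-M}$ for every $M$, and
$$|f_\varepsilon^*(t)|\asymp\langle t\rangle^{-\gamma}\big(1\wedge\operatorname{dist}(t,Z)\big)^r$$
for a nonempty set $Z\subset\mathbb R$ whose points are uniformly separated.
- **(P)** There are $\omega>0$ and $\omega_0\in\mathbb R$ such that $\operatorname{dist}(\omega q+\omega_0,Z)=O(1/q)$ as the integer $q\to+\infty$.

Condition (P) is needed only for lower bounds.

### 2.2. Methodology

We write $\theta$ as a sum of blocks indexed by $\iota=(j,k,k')$:
$$\theta=\sum_\iota\theta_\iota,\qquad\theta_\iota=\langle\mu_\iota,\nu_\iota\rangle,\qquad\mu_\iota=\mathbb Eu_\iota(Y),\quad\nu_\iota=\mathbb Ev_\iota(Y). \tag{6}$$
Here $u_\iota$ is a known bounded function with values in a Hilbert space, and $v_{j,k,k'}=u_{j,k',k}$. The index $j$ refers to frequencies of order $2^j$. The indices $k,k'$ refer to distances $2^k,2^{k'}$ from the origin.

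*Noise without zeros.* Only the indices $(j,0,0)$ are used. With $\mathcal T_0=[-1,1]$ and $\mathcal T_j=\{2^{j-1}<|t|\le2^j\}$, let $u_{j,0,0}(y)\in\mathbb L^2(\mathbb R)$ be the function
$$t\mapsto(2\pi)^{-1/2}\,e^{\mathrm ity}\,\mathbf 1_{\mathcal T_j}(t)/f_\varepsilon^*(t).$$
Then (6) is Plancherel's identity.

*Noise with zeros.* Fix $d\le1/4$ such that the points of $Z$ are at least $4d$ apart. Fix a smooth real function $\eta$ supported in $[-d,d]$ with $\sum_{p\in\mathbb Z}\eta^2(t-pd)=1$. Let $z_p$ be the point of $Z$ in $(pd-2d,pd+2d)$ if there is one, and $z_p=pd$ otherwise. Define $h_p$ and $w_p$ by
$$h_p^*(t)=\eta(t+z_p-pd)f^*(t+z_p),\qquad w_p^*(t)=\frac{(-\mathrm it)^r\,\eta(t+z_p-pd)}{f_\varepsilon^*(t+z_p)}.$$
The factor $t^r$ cancels the zero of the denominator. Taking Fourier transforms shows that
$$\theta=\sum_p\|h_p\|^2,\qquad\mathbb E\big[e^{\mathrm iz_pY}w_p(x-Y)\big]=h_p^{(r)}(x). \tag{7}$$
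We recover $h_p$ by integrating from infinity towards the origin, with the operator
$$Ig(x)=-\int_x^\infty g\quad(x>0),\qquad Ig(x)=\int_{-\infty}^xg\quad(x<0).$$
The idea of inverting from the right for $x>0$ and from the left for $x<0$ is taken from Belomestny and Goldenshluger (2021).

Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $\chi_0=\chi$ and $\chi_k=\chi(2^{-k}\cdot)-\chi(2^{1-k}\cdot)$ for $k\ge1$. These are supported in $A_0=[-1,1]$ and $A_k=\{2^{k-2}\le|x|\le2^k\}$. Let $\mathcal B_0=\{0\}$ and $\mathcal B_j=\{p:2^{j-1}\le|p|<2^j\}$. For $j,k,k'\ge0$ set
$$u_{j,k,k'}(y)=\Big(\mathbf 1_{[-2^{k'},2^{k'}]}\;I^r\big[\chi_k\,e^{\mathrm iz_py}w_p(\cdot-y)\big]\Big)_{p\in\mathcal B_j}\in\mathbb L^2(\mathbb R)^{\mathcal B_j}.$$
Lemma 3.1 below shows that (6) holds.

In both cases, $\theta_\iota$ has the unbiased estimator
$$\hat\theta_\iota=\langle\bar u_\iota,\bar v_\iota\rangle,\qquad\bar u_\iota=\frac1N\sum_{i\le N}u_\iota(Y_i),\qquad\bar v_\iota=\frac1N\sum_{i>N}v_\iota(Y_i).$$

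## 3. RATES OF CONVERGENCE

### 3.1. Risk bound for a fixed set of blocks

We often omit the index $\iota$. Put
$$b_u=\sup_y\|u(y)\|,\quad\sigma_u^2=\sup_{\|e\|=1}\mathbb E\langle u(Y),e\rangle^2,\quad\tau_u^2=\frac{\mathbb E\|u(Y)\|^2}{n},\quad\kappa_u=\frac{\sigma_u}{\sqrt n}+\frac{b_u\sqrt\ell}{n},$$
and likewise for $v$. For $x\ge0$ define
$$\Lambda_\iota(x)=\sqrt x\,\big[\kappa_v(\|\mu\|+\tau_u)+\kappa_u(\|\nu\|+\tau_v)\big]+x\,\kappa_u\kappa_v .$$

**Proposition 3.1.** *Whenever (6) holds, every finite set $\mathcal S$ of indices satisfies*
$$\Big\|\sum_{\iota\in\mathcal S}\hat\theta_\iota-\theta\Big\|_{\mathbb P}\le\sum_{\iota\notin\mathcal S}|\theta_\iota|+2\sum_{\iota\in\mathcal S}\Lambda_\iota(1).$$

In the presence of zeros, the variance of a block is governed by the tail of $Y$.

**Lemma 3.1.** *Assume* (N$_r$) *with $r\ge1$, and let $f\in W_H^s(L)$ with $s>1/2$. Then (6) holds with absolute convergence. There are numbers $c_{j,k},\pi_k\ge0$ with $\sum c_{j,k}^2\le C$ and*
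$$\pi_k+\mathbb P(|Y|>2^k)\le C2^{(1/2-s)k},\qquad\pi_k\le C\,\mathbb P(|Y|>2^{k-4})+C2^{-2(s+2\gamma+2r)k}, \tag{8}$$
*such that, for $u=u_{j,k,k'}$ and $\Xi=2^{2\gamma j+(2r-1)k-(k-k')_+}$,*
$$\|\mathbb Eu(Y)\|\le Cc_{j,k}2^{-s(j\vee k)-(k-k')_+/2},\quad\sigma_u^2\le C\Xi\pi_k,\quad n\tau_u^2\le C2^j\Xi\pi_k,\quad b_u^2\le C2^j\Xi. \tag{9}$$

### 3.2. Rate of convergence on Sobolev-Hermite balls

For $r\ge1$, the rate (3) equals $1/n$ if and only if $s\ge s_*$, where
$$s_*=\max\Big\{\gamma+\frac14,\ \frac{2(\gamma+r)}3,\ 2r-\frac32\Big\}.$$
Call $s$ *exceptional* if $s=2r-\frac12\le s_*$ or $s=2r-\frac32=s_*$. A given noise has at most one exceptional value.

**Theorem 3.2** (Minimax rate for noise with zeros). *Assume* (N$_r$) *with $r\ge1$, and* (P). *Let $s>1/2$ and $L>0$. If $s$ is not exceptional, then*
$$\inf_{\check\theta}\sup_{f\in W_H^s(L)}\mathbb E\big[(\check\theta-\theta(f))^2\big]\asymp\psi_n(s),$$
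*where the infimum is over all estimators. If $s$ is exceptional, the lower bound still holds, and the upper bound holds up to a power of $\log n$.*

The third term of (3) comes from fast oscillations placed far in the tail of $f$, at frequencies close to $Z$. The fourth comes from the interaction between the centre of $f$ and a single oscillation in its tail.

## 4. ADAPTIVE ESTIMATION

Let $\hat\sigma_u^2=\sup_{\|e\|=1}N^{-1}\sum_{i\le N}\langle u(Y_i),e\rangle^2$. This is the largest eigenvalue of the matrix $N^{-1}(\langle u(Y_i),u(Y_{i'})\rangle)_{i,i'\le N}$. Define $\hat\sigma_v^2$ in the same way from the second half of the sample. At confidence level $x\ge0$, put
$$\hat\kappa_u(x)=\hat\sigma_u\sqrt{\frac{2x}N}+\frac{3b_ux}N,\qquad\hat\lambda_\iota(x)=\hat\kappa_v(x)\|\bar u\|+\hat\kappa_u(x)\|\bar v\|+\hat\kappa_u(x)\hat\kappa_v(x).$$

The levels $\hat x_\iota$ are chosen as follows.

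- On $\mathcal P=\{\iota:|\iota|\le\sqrt\ell\}$, take $\hat x_\iota=0$.
- Off $\mathcal P$, under (N$_0$), take $\hat x_\iota=5\ell$.
- Off $\mathcal P$, under (N$_r$) with $r\ge1$, take $\hat x_\iota=5\ell\wedge\operatorname{dist}(\iota,\hat{\mathcal A})^2$. Here
$$\hat{\mathcal A}=\{(\hat k_1,\hat k_1,\hat k_1),\,(0,\hat k_2,0),\,(0,0,\hat k_2)\},$$
$$\hat k_i=\min\big\{k\in\mathbb N:\ 2^k\ge\ell,\ \ \#\{m\le n:|Y_m|>2^k\}\le2^{\alpha_ik}\big\},$$
with $\alpha_1=2\gamma+2r+\frac12$ and $\alpha_2=2r$.

The points of $\hat{\mathcal A}$ estimate the location of the hardest blocks in the two new regimes. Lowering the thresholds near them is what removes the logarithmic loss.

With $\mathcal I_n=\{\iota:2^{j\vee k\vee k'}\le n\}$, the estimator is
$$\tilde\theta=\sum_{\iota\in\mathcal I_n}\hat\theta_\iota\,\mathbf 1\big\{|\hat\theta_\iota|\ge2\hat\lambda_\iota(\hat x_\iota)\big\},\qquad\hat\theta=(\tilde\theta\vee0)\wedge\sqrt n .$$
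Thresholding the blocks of a quadratic functional is classical; see Gayraud and Tribouley (1999). The form of $\hat\kappa$ is that of the empirical Bernstein bounds of Maurer and Pontil (2009).

**Theorem 4.1** (Oracle inequality). *Assume* (N$_0$).

*(i) For every density with $\|f\|\le B$, and with $C$ depending only on $B$ and the noise,*
$$\mathbb E\big[(\hat\theta-\theta)^2\big]\le C\inf_{m\ge1}\Big\{\|f-f_m\|^4+\frac{m^{2\gamma+1/2}\log n}{n^2}+\frac1n\int\frac{|f_m^*|^2}{|f_\varepsilon^*|^2}\Big\}+\frac Cn .$$

*(ii) For all $s,L>0$,*
$$\sup_{f\in W^s(L)}\mathbb E\big[(\hat\theta-\theta)^2\big]\le C\Big(\frac{\sqrt{\log n}}n\Big)^{\frac{8s}{4s+4\gamma+1}}+\frac Cn .$$

*(iii) Let $f\in W^s(L)$ with $s>\gamma+1/4$, and define $F\in\mathbb L^2$ by $F^*=f^*/\overline{f_\varepsilon^*}$. Then*
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal N\big(0,4\operatorname{Var}F(Y)\big),\qquad n\,\mathbb E\big[(\hat\theta-\theta)^2\big]\to4\operatorname{Var}F(Y). \tag{10}$$

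In Sacko's Theorem 4.1, the counterparts of the two variance terms in (i) carry the factors $\log^2n$ and $\log n$. His integral is restricted to $|t|\le C\sqrt m$, but the rest of it is bounded, by his (15) and (30). We do not need $f$ to be bounded. The variance in (10) is the efficiency bound of Butucea (2007, Theorem 1).

**Theorem 4.2** (Adaptation for noise with zeros). *Assume* (N$_r$) *with $r\ge1$. For every $L>0$ and every non-exceptional $s>1/2$,*
$$\sup_{f\in W_H^s(L)}\mathbb E\big[(\hat\theta-\theta)^2\big]\le C\psi_n(s)+C\Big(\frac{\sqrt{\log n}}n\Big)^{\frac{8s}{4s+4\gamma+1}}.$$
*For exceptional $s$ this holds up to a power of $\log n$. If $s>s_*$ and $f\in W_H^s(L)$, then (10) holds with $F=\sum_\iota\langle u_\iota(\cdot),\nu_\iota\rangle$.*

The second term is $O(\psi_n(s))$ unless $2r-\frac12\le s\le\gamma+\frac14$. This interval is empty when $\gamma<2r-\frac34$. The next result shows that the logarithm is necessary in its interior.

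**Theorem 4.3** (Price of adaptation). *Assume* (D), *and let $s,s',L,L',\delta>0$. If the maximal risk of an estimator $\check\theta$ on $W_H^{s'}(L')$ is $O(n^{-8s/(4s+4\gamma+1)-\delta})$, then*
$$\sup_{f\in W_H^s(L)}\mathbb E\big[(\check\theta-\theta)^2\big]\ge c\Big(\frac{\sqrt{\log n}}n\Big)^{\frac{8s}{4s+4\gamma+1}}.$$

For $s<\gamma+1/4$, the hypothesis is met by any estimator that attains the rate $1/n$, even up to logarithms, on some smoother ball. Under (D), the bound of Theorem 4.1(ii) is therefore also the optimal adaptive rate for these $s$.

## 5. EXAMPLES

Conditions (N$_r$) and (P) can be read off the Fourier transforms $(\sin t/t)^r$ and $3(\sin t-t\cos t)/t^3$. Convolution with a Laplace or Gamma law preserves them and increases $\gamma$.

| Noise | $(r,\gamma)$ | $\psi_n(s)$ for $s>1/2$ | $s_*$ | $\hat\theta$ attains $\psi_n(s)$ for |
|---|---|---|---|---|
| Uniform | $(1,1)$ | $n^{-\frac{4s}{s+4}}\vee n^{-1}$ | $4/3$ | all $s>1/2$ |
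| Triangular | $(2,2)$ | $n^{-\frac{4s}{s+8}}\vee n^{-1}$ | $8/3$ | all $s>1/2$ |
| Sum of three i.i.d. uniforms | $(3,3)$ | $n^{-\frac{4s}{s+12}}\vee n^{-\frac{4s+2}{2s+11}}\vee n^{-1}$ | $9/2$ | $s\ne9/2$ |
| Epanechnikov | $(1,2)$ | $n^{-\frac{4s}{s+6}}\vee n^{-\frac{8s}{4s+9}}\vee n^{-1}$ | $9/4$ | $s\notin[3/2,9/4]$ |

TABLE 1. Rates for some noises with zeros.

## 6. CONCLUDING REMARKS

Zeros of $f_\varepsilon^*$ can slow the estimation of $\int f^2$ and move the elbow. Where they slow it, they also remove the price of adaptation on the Sobolev-Hermite scale. Three questions are left open:

- the rate for noise with zeros when $s\le1/2$;
- the exact power of the logarithm at the exceptional value of $s$;
- the adaptive rate at $s=\gamma+1/4$ when this is the elbow, where our upper bound is $\sqrt{\log n}/n$.

We have not treated super smooth noise, for which the adaptive rate of Sacko (2024) is already minimax.

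## 7. PROOFS

### 7.1. Proof of Proposition 3.1

We have
$$\hat\theta_\iota-\theta_\iota=\langle\bar u-\mu,\nu\rangle+\langle\mu,\bar v-\nu\rangle+\langle\bar u-\mu,\bar v-\nu\rangle. \tag{11}$$
The two half samples are independent. Hence the three terms have $\|\cdot\|_{\mathbb P}$-norms at most $\sqrt2\kappa_u\|\nu\|$, $\sqrt2\kappa_v\|\mu\|$ and $2\kappa_v\tau_u$. The triangle inequality gives the result. ∎

We record a consequence of (11). If $\mathcal S$ is invariant under $k\leftrightarrow k'$, the first two terms, summed over $\mathcal S$, equal
$$\frac2n\sum_{i=1}^n\big(F_{\mathcal S}(Y_i)-\mathbb EF_{\mathcal S}(Y)\big),\qquad F_{\mathcal S}=\sum_{\iota\in\mathcal S}\langle u_\iota(\cdot),\nu_\iota\rangle. \tag{12}$$

### 7.2. Proof of Lemma 3.1

Fix an even integer $M\ge2(s+2\gamma+2r)+1$.

*Kernels.* Suppose $z_p\in Z$. Taylor's formula gives
$$t^{-r}f_\varepsilon^*(z_p+t)=\frac1{(r-1)!}\int_0^1(1-a)^{r-1}(f_\varepsilon^*)^{(r)}(z_p+at)\,da.$$
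On the support of $w_p^*$, which lies in $[-3d,3d]$, this function has modulus at least $c\langle p\rangle^{-\gamma}$, by (N$_r$). All its derivatives there are $O(\langle p\rangle^{-\gamma})$, by (D). If $z_p\notin Z$, the same is true of $f_\varepsilon^*(z_p+t)$ itself. Thus $\|(w_p^*)^{(i)}\|_\infty\le C_i\langle p\rangle^\gamma$ for all $i$, and
$$|w_p(x)|\le C\langle p\rangle^\gamma\langle x\rangle^{-M-2}. \tag{13}$$

For fixed $x$ and $p\in\mathcal B_j$, the functions $y\mapsto e^{\mathrm iz_py}\langle x-y\rangle^Mw_p(x-y)$ have norms at most $C2^{\gamma j}$. Since $\langle\cdot\rangle^M$ is a polynomial, their Fourier transforms are supported in intervals of bounded overlap. Bessel's inequality gives, for $g\in\mathbb L^2$,
$$\sum_{p\in\mathcal B_j}\Big|\int e^{\mathrm iz_py}w_p(x-y)g(y)dy\Big|^2\le C2^{2\gamma j}\int\langle x-y\rangle^{-2M}|g(y)|^2dy. \tag{14}$$

*Means.* The same argument, with $\eta(t+z_p-pd)$ in place of $w_p^*$, gives $\sum_p|h_p(x)|^2\le C\int\langle x-y\rangle^{-2M}f^2(y)dy$. By (5), it follows that $\sum_p\|\langle x\rangle^sh_p\|^2\le C$. By (5) and Plancherel's identity, $\sum_p\langle p\rangle^{2s}\|h_p\|^2\le C$. Hence
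$$c_{j,k}^2:=2^{2s(j\vee k)}\sum_{p\in\mathcal B_j}\|h_p\mathbf 1_{A_k}\|^2$$
satisfies $\sum c_{j,k}^2\le C$.

We have $Ig'=g$ for smooth compactly supported $g$. Leibniz's formula therefore yields
$$h_{p,k}:=I^r(\chi_kh_p^{(r)})=\chi_kh_p+\sum_{i=1}^r(-1)^i\binom riI^i(\chi_k^{(i)}h_p).$$
The kernel of $I^i$ at $(x,y)$ is bounded by $|y|^{i-1}\mathbf 1_{|x|\le|y|}$. So the last sum is supported in $[-2^k,2^k]$ and is bounded pointwise by $C2^{-k/2}\|h_p\mathbf 1_{A_k}\|$. The term $\chi_kh_p$ vanishes on $[-2^{k'},2^{k'}]$ when $k'<k-2$. Together with (7), this proves the first bound in (9).

The same computation with $\chi(2^{-m}\cdot)$ in place of $\chi_k$ shows that
$$\Big\|\sum_{k\le m}h_{p,k}-h_p\Big\|\le C\|h_p\mathbf 1_{|x|\ge2^{m-1}}\|\longrightarrow0.$$
In view of the supports, $\theta_\iota=\sum_{p\in\mathcal B_j}\langle h_{p,k},h_{p,k'}\rangle$. The first bound in (9) gives
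$$|\theta_\iota|\le C2^{-|k-k'|/2}\,c_{j,k}\,c_{j,k'}\,2^{-s(j\vee k)-s(j\vee k')}. \tag{15}$$
This is summable, so (6) follows from (7).

*Tails.* Put $\bar g(x)=\mathbb E\langle x-X\rangle^{-M}$ and $\pi_k=\int_{A_k}\bar g$. Since $f_\varepsilon\le C\langle\cdot\rangle^{-M}$,
$$\langle x-y\rangle^{-M}f_Y(y)\le C\bar g(x)\qquad\text{for all }x,y. \tag{16}$$
Young's inequality and (5) give $\|\langle x\rangle^s\bar g\|\le C$. The first part of (8) follows from the Cauchy-Schwarz inequality and $f_Y\le C\bar g$. The second follows from $\pi_k\le C\mathbb P(|X|>2^{k-3})+C2^{-(M-1)k}$ and $\mathbb P(|\varepsilon|>2^{k-4})\le C2^{-(M-1)k}$.

*Variances.* The components of $u(y)$ are supported in an interval of length $2^{1+k\wedge k'}$. By (13) and the bound on the kernel of $I^r$,
$$\|u(y)\|^2\le C2^j\Xi\int_{A_k}\langle x-y\rangle^{-M-2}dx.$$
This gives the bound on $b_u$ and, with (16), the bound on $\tau_u$.

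For a unit vector $e$, Fubini's theorem gives functions $m_p$ such that
$$\langle u(y),e\rangle=\operatorname{Re}\sum_{p\in\mathcal B_j}\int_{A_k}m_p(x)e^{\mathrm iz_py}w_p(x-y)dx,\qquad\sum_p|m_p(x)|^2\le C2^{2(r-1)k+k\wedge k'}.$$
Let $a$ be a real function with $\|a\|=1$. We apply the Cauchy-Schwarz inequality in $p$, then (14) with $g=a\sqrt{f_Y}$, then (16):
$$\Big|\int\langle u(y),e\rangle\sqrt{f_Y(y)}\,a(y)dy\Big|\le C\sqrt\Xi\int_{A_k}\Big(\bar g(x)\int\langle x-y\rangle^{-M}a^2(y)dy\Big)^{1/2}dx\le C\sqrt{\Xi\pi_k}.$$
Taking the supremum over $a$ and $e$ gives the bound on $\sigma_u$. ∎

### 7.3. Control of the thresholds

**Lemma 7.1.** *For every $x\ge0$, $\ \mathbb P(|\hat\theta_\iota-\theta_\iota|>\hat\lambda_\iota(x))\le9e^{-x}$. Moreover, with probability at least $1-Cn^{-4}$,*
$$\hat\kappa_u(x)\le C\sqrt x\,\kappa_u\quad\text{and}\quad\hat\kappa_v(x)\le C\sqrt x\,\kappa_v\qquad\text{for all }x\le5\ell. \tag{17}$$

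*Proof.* Fix a unit vector $e$ and let $m^2=\mathbb E\langle u(Y),e\rangle^2$. By Appendix A.1, outside an event of probability $3e^{-x}$,
$$|\langle\bar u-\mu,e\rangle|\le m\sqrt{2x/N}+b_ux/N,\qquad\hat\sigma_u^2\ge m^2-b_um\sqrt{2x/N}.$$
The second inequality implies $m\le\hat\sigma_u+b_u\sqrt{2x/N}$. Hence $|\langle\bar u-\mu,e\rangle|\le\hat\kappa_u(x)$.

Apply this to $u$ in the direction $\nu$, to $v$ in the direction $\nu$, and, conditionally on the first half sample, to $v$ in the direction $\bar u$. Outside an event of probability $9e^{-x}$ we get $\|\nu\|\le\|\bar v\|+\hat\kappa_v(x)$ and
$$|\hat\theta_\iota-\theta_\iota|\le|\langle\bar u,\bar v-\nu\rangle|+|\langle\bar u-\mu,\nu\rangle|\le\hat\kappa_v(x)\|\bar u\|+\hat\kappa_u(x)\|\nu\|\le\hat\lambda_\iota(x).$$

For (17), let $\Sigma=\mathbb E[u(Y)\otimes u(Y)]$. Apply Appendix A.2 to the operators $u(Y_i)\otimes u(Y_i)-\Sigma$, with $V=Nb_u^2\Sigma+b_u^4\,e\otimes e$. Here $\operatorname{tr}V/\|V\|\le N+1$ and $\|V\|\le Nb_u^2\sigma_u^2+b_u^4$. We obtain $\hat\sigma_u^2\le C(\sigma_u^2+b_u^2\ell/n)$ with probability at least $1-Cn^{-4}$. The same holds for $v$, and (17) follows. ∎

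For $r\ge1$, define $k_i$ like $\hat k_i$, with the count replaced by its mean $n\mathbb P(|Y|>2^k)$. Define $\mathcal A$ from $k_1,k_2$ as $\hat{\mathcal A}$ is defined from $\hat k_1,\hat k_2$. We claim that
$$\mathbb P(|\hat k_i-k_i|>1)\le2e^{-c\ell^2}. \tag{18}$$
Since $\alpha_i\ge2$, the count at $k_i+1$ has mean at most $\frac142^{\alpha_i(k_i+1)}$. If $2^{k_i-2}\ge\ell$, the count at $k_i-1$ has mean at least $4\cdot2^{\alpha_i(k_i-2)}$. These two powers of $2$ are at least $\ell^2$. Chernoff's bound and the monotonicity of the counts in $k$ give (18).

Let $\Omega$ be the event on which:

- (17) and $|\hat\theta_\iota-\theta_\iota|\le\hat\lambda_\iota(5\ell)$ hold for every $\iota\in\mathcal I_n$;
- if $r\ge1$, $|\hat k_i-k_i|\le1$ for $i=1,2$.

Then $\mathbb P(\Omega^c)\le Cn^{-3}$. Since $\theta\le\sqrt n$,
$$\mathbb E[(\hat\theta-\theta)^2]\le\|(\tilde\theta-\theta)\mathbf 1_\Omega\|_{\mathbb P}^2+Cn^{-2}. \tag{19}$$

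On $\Omega$ we have $x_\iota^-\le\hat x_\iota\le x_\iota^+$ for the following deterministic levels. If $r=0$ or $\iota\in\mathcal P$, then $x_\iota^\pm=\hat x_\iota$. Otherwise $x_\iota^\pm=5\ell\wedge(\operatorname{dist}(\iota,\mathcal A)\pm3)_+^2$.

**Lemma 7.2.** *If $\mathcal P\subset\mathcal S\subset\mathcal I_n$, then*
$$\Big\|\Big(\tilde\theta-\theta-\sum_{\iota\in\mathcal S}(\hat\theta_\iota-\theta_\iota)\Big)\mathbf 1_\Omega\Big\|_{\mathbb P}\le\sum_{\iota\notin\mathcal S}|\theta_\iota|+\sum_{\iota\in\mathcal S}R_\iota+C\sum_{\substack{\iota\in\mathcal I_n\setminus\mathcal S\\x_\iota^-<5\ell}}e^{-x_\iota^-/8}\Lambda_\iota(1), \tag{20}$$
*where $R_\iota=\big\|\hat\theta_\iota\mathbf 1\{|\hat\theta_\iota|<2\hat\lambda_\iota(x_\iota^+)\}\mathbf 1_\Omega\big\|_{\mathbb P}\le C\Lambda_\iota(x_\iota^+)$.*

*Proof.* The discarded blocks of $\mathcal S$ give the terms $R_\iota$. The bound on $R_\iota$ follows from (17).

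Let $\iota\notin\mathcal S$. If the block is discarded or lies outside $\mathcal I_n$, its error is $|\theta_\iota|$. If it is kept and $|\hat\theta_\iota-\theta_\iota|\le\hat\lambda_\iota(\hat x_\iota)$, then $|\theta_\iota|\ge\hat\lambda_\iota(\hat x_\iota)$, so its error is again at most $|\theta_\iota|$.

It remains to bound
$$E_\iota=|\hat\theta_\iota-\theta_\iota|\,\mathbf 1\{|\hat\theta_\iota-\theta_\iota|>\hat\lambda_\iota(x)\}\,\mathbf 1_\Omega,\qquad x=x_\iota^-.$$
This vanishes if $x=5\ell$. Otherwise, split according to the integer $i\ge0$ for which the error exceeds $\hat\lambda_\iota(x+i)$ but not $\hat\lambda_\iota((x+i+1)\wedge5\ell)$. This event has probability at most $9e^{-x-i}$. On it, (17) gives
$$E_\iota\le C(x+i+1)\,U,\qquad U=\kappa_v\|\bar u\|+\kappa_u\|\bar v\|+\kappa_u\kappa_v.$$
Expanding the fourth power gives $\mathbb E\|\bar u-\mu\|^4\le C(\tau_u^4+\tau_u^2b_u^2/n^2)\le C(\tau_u+\kappa_u)^4$, and likewise for $v$. Hence $(\mathbb EU^4)^{1/4}\le C\Lambda_\iota(1)$. By Hölder's inequality,
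$$\|E_\iota\|_{\mathbb P}\le C\Lambda_\iota(1)\sum_{i\ge0}(x+i+1)e^{-(x+i)/4}\le Ce^{-x/8}\Lambda_\iota(1).\qquad∎$$

### 7.4. Proof of Theorem 4.1

Let $T$ be a power of $2$ with $2^{\sqrt\ell}\le T\le n/\ell$, and let $\mathcal S=\{(j,0,0):2^j\le T\}$. Since $\|f_Y\|_\infty\le\|f\|\|f_\varepsilon\|$, Plancherel's identity gives $\sigma_u\le C2^{\gamma j}$. Also $b_u\le C2^{(\gamma+1/2)j}$. On $\mathcal S$ we therefore have
$$\kappa_u\le C2^{\gamma j}/\sqrt n,\qquad\tau_u\le C2^{(\gamma+1/2)j}/\sqrt n.$$

The last sum in (20) is empty. To bound $R_\iota$, put $W=\|\bar u-\bar v\|$. Since $u=v$, we have $\|W\|_{\mathbb P}\le2\tau_u$. Also $\|\bar u\|^2+\|\bar v\|^2=2\hat\theta_\iota+W^2$. On $\Omega$, a discarded block thus satisfies
$$|\hat\theta_\iota|\le C\sqrt\ell\,\kappa_u\big(|\hat\theta_\iota|^{1/2}+W\big)+C\ell\kappa_u^2,$$
which implies $|\hat\theta_\iota|\le C(\sqrt\ell\,\kappa_uW+\ell\kappa_u^2)$. Hence $R_\iota\le C(\sqrt{2^j\ell}+\ell)2^{2\gamma j}/n$. The last term of (11) obeys the same bound.

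We sum over $j$, use $\ell\le T$, and apply (12):
$$\Big\|\Big(\tilde\theta-\theta-\frac2n\sum_{i=1}^n\big(F_{\mathcal S}(Y_i)-\mathbb EF_{\mathcal S}(Y)\big)\Big)\mathbf 1_\Omega\Big\|_{\mathbb P}\le\frac1{2\pi}\int_{|t|>T}|f^*|^2+C\frac{\sqrt\ell\,T^{2\gamma+1/2}}n. \tag{21}$$
Here $F_{\mathcal S}^*=\mathbf 1_{[-T,T]}f^*/\overline{f_\varepsilon^*}$. With (19), this gives
$$\mathbb E[(\hat\theta-\theta)^2]\le C\Big\{\Big(\int_{|t|>T}|f^*|^2\Big)^2+\frac{T^{4\gamma+1}\ell}{n^2}+\frac1n\int_{|t|\le T}\frac{|f^*|^2}{|f_\varepsilon^*|^2}\Big\}. \tag{22}$$

*Part (i).* The expression in the infimum is bounded at $m=1$, so we may assume $m^{2\gamma+1/2}\le n^2$. Then $\sqrt m\le n^{2/3}$. Let $q=\lceil\ell\rceil$, and let $T$ be the first power of $2$ above $e\sqrt{2(m+q)}\vee2^{\sqrt\ell}$.

By (4), $f_m^*$ belongs to the complex span $S_m$, and multiplication by $t$ maps $S_m$ into $S_{m+1}$ with norm at most $\sqrt{2m}$. Therefore
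$$\|f_m^*\mathbf 1_{|t|>T}\|\le T^{-q}\|t^qf_m^*\|\le e^{-q}\|f_m^*\|\le C/n.$$
The first term of (22) is thus at most $C\|f-f_m\|^4+Cn^{-4}$. Since $T\le C(\sqrt m\vee2^{\sqrt\ell})$, the second is at most $Cm^{2\gamma+1/2}\ell/n^2+C/n$. The third is at most
$$\frac2n\int\frac{|f_m^*|^2}{|f_\varepsilon^*|^2}+\frac{CT^{2\gamma}}n\|f-f_m\|^2\le\frac2n\int\frac{|f_m^*|^2}{|f_\varepsilon^*|^2}+C\|f-f_m\|^4+\frac{CT^{4\gamma}}{n^2}.$$

*Part (ii).* Take $T\asymp(n/\sqrt\ell)^{2/(4s+4\gamma+1)}$ in (22). The first two terms are $O(T^{-4s})$. The third is at most $CT^{2(\gamma-s)_+}/n\le C(n^{-1}+T^{-4s}+T^{4\gamma}n^{-2})$.

*Part (iii).* With the same $T$, the right side of (21) is $o(n^{-1/2})$, and $F_{\mathcal S}\to F$ in $\mathbb L^2(f_Y)$. The central limit theorem gives the limit law of $\tilde\theta$. Since $\theta>0$, we have $\mathbb P(\hat\theta=\tilde\theta)\to1$. The convergence of the risk follows from (19) and (21) for the upper limit, and from Fatou's lemma for the lower limit. ∎

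### 7.5. Proof of Theorem 4.2 and of the upper bound in Theorem 3.2

**Step 1: the set $\mathcal S$.** Put $\beta=2r-s-\frac12$ and
$$\rho_0=\Big(\frac{\sqrt\ell}n\Big)^{\frac{4s}{4s+4\gamma+1}},\qquad\rho_1=n^{-\frac{2s}{s+2\gamma+2r}},\qquad\rho_2=n^{-\frac{2s+1}{2s+4r-1}}.$$
If $s\le s_*$, let $\rho=\max_i\rho_i$, which is at least $n^{-1/2}$. If $s>s_*$, let $\rho=n^{-1/2-c_0}$, with $c_0\in(0,\frac14)$ so small that $\rho\ge\max_i\rho_i$.

Define real numbers $J,K,k_1^*,k_2^*$, all of order $\ell$, by
$$\rho=2^{-2sJ}=2^{-(s+1/2)K},\qquad n=2^{(\alpha_i+s-1/2)k_i^*}.$$
The three inequalities $\rho\ge\rho_i$ read
$$\sqrt\ell\,2^{(2\gamma+1/2)J}/n\le\rho,\qquad J\le k_1^*,\qquad K\le k_2^*. \tag{23}$$
By (8), we also have $k_i\le k_i^*+C$.

Let $\Pi$ be the quadrilateral with vertices $(0,0)$, $(J,0)$, $(J,J)$, $(0,K)$:
$$\Pi=\big\{(j,k)\in\mathbb R_+^2:\ j\le J,\ \ 2^{(s-1/2)j+(s+1/2)k}\le1/\rho\big\}.$$
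Take $\mathcal S=\{\iota:(j,k\vee k')\in\Pi\}$. Then $\mathcal P\subset\mathcal S\subset\mathcal I_n$.

**Step 2: bias.** Put $c_j^2=\sum_kc_{j,k}^2$. By (15) and Young's inequality, $\sum_{k,k'}|\theta_{j,k,k'}|\le Cc_j^22^{-2sj}$. So the indices with $j>J$ contribute at most $C\rho$.

Since $s>1/2$,
$$2^{k'/2-s(j\vee k')}\le2^{(1/2-s)j-c|k'-j|}. \tag{24}$$
By (15) and (24), $\sum_{k'\le k}|\theta_{j,k,k'}|\le Cc_j^22^{-(s-1/2)j-(s+1/2)k}$. For $j\le J$, the sum of this over the $k$ with $(j,k)\notin\Pi$ is at most $Cc_j^2\rho$. By symmetry in $k,k'$,
$$\sum_{\iota\notin\mathcal S}|\theta_\iota|\le C\rho. \tag{25}$$

**Step 3: size of $\Lambda_\iota$.** For some $c_1>0$, all indices in the last two sums of (20) satisfy
$$2^{j+(s-1/2)(k\vee k')}\le n^{1-c_1}.$$
On $\mathcal S$, the left side is at most $1/\rho\le n^{3/4}$, as one checks at the vertices of $\Pi$. The other indices lie within $3+\sqrt{5\ell}$ of $\mathcal A$, and there the claim follows from $k_i\le k_i^*+C$ and $\alpha_i>1$.

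Define $V_{j,k}=2^{\gamma j+\beta k/2}/\sqrt n$ and $\delta_k^2=2^{(s-1/2)k}\pi_k+\ell n^{-c_1}$. By (8), $\delta_k\le C$. For these indices, (9) gives
$$\kappa_u+2^{-j/2}\tau_u\le C2^{-(k-k')_+/2}\,\delta_kV_{j,k}.$$
Set
$$\mathcal L_{j,k,k'}=2^{-|k-k'|/2}\,V_{j,k}\,2^{-s(j\vee k')},\qquad\mathcal Q_{j,k,k'}=2^{-|k-k'|/2}\,2^{j/2}\,V_{j,k}V_{j,k'}.$$
Then
$$\Lambda_\iota(x)\le C\sqrt x\,\big(\delta_k\mathcal L_{j,k,k'}+\delta_{k'}\mathcal L_{j,k',k}\big)+C\big(\sqrt x+x2^{-j/2}\big)\delta_k\mathcal Q_\iota. \tag{26}$$
The set $\mathcal S$ and the levels $x_\iota^\pm$ are symmetric in $k,k'$. Hence $\sum_{\mathcal S}(\Lambda_\iota(1)+\Lambda_\iota(x_\iota^+))\le C(\Sigma_{\mathcal L}+\Sigma_{\mathcal Q})$, where
$$\Sigma_{\mathcal L}=\sum_{\mathcal S}\Big(1+\sqrt{x_\iota^+}\Big)\delta_k\mathcal L_\iota,\qquad\Sigma_{\mathcal Q}=\sum_{\mathcal S}\Big(1+\sqrt{x_\iota^+}+x_\iota^+2^{-j/2}\Big)\delta_k\mathcal Q_\iota.$$

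**Step 4: a high level is offset by a light tail.** Let $\iota_1^*=(k_1^*,k_1^*,k_1^*)$ and $\iota_2^*=(0,k_2^*,0)$. We claim that for $i=1,2$ and all $\iota=(j,k,k')$,
$$\delta_k\,x_\iota^+\le C\big(1+|\iota-\iota_i^*|\big)^2. \tag{27}$$
Put $D=|\iota-\iota_i^*|$ and $G=k_i^*-k_i\ge-C$. Then $x_\iota^+\le C(1+D+G_+)^2$. So (27) holds if $G\le(4\vee s)(1+D)$.

Otherwise $k\ge k_i^*-D\ge(k_i+4)\vee(k_i^*/2)$. The second part of (8) and the definition of $k_i$ then give $\pi_k\le C2^{\alpha_ik_i}/n$. Thus
$$2^{(s-1/2)k}\pi_k\le C2^{(s-1/2)D-\alpha_iG}\le C2^{-G}.$$
Since $x_\iota^+\le CG^2\wedge5\ell$, we get $\delta_kx_\iota^+\le CG^22^{-G/2}+C\ell^{3/2}n^{-c_1/2}\le C$. This proves (27).

**Step 5: the sum $\Sigma_{\mathcal Q}$.** If $\beta<0$, we use $x_\iota^+\le5\ell$ and sum the geometric series. By (23),
$$\Sigma_{\mathcal Q}\le C\big(\sqrt{2^J\ell}+\ell\big)2^{2\gamma J}/n\le C\rho.$$
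If $\beta=0$, the same computation gives $\Sigma_{\mathcal Q}\le C\ell\rho$.

Let $\beta>0$. Then $\mathcal Q_\iota\le2^{-|k-k'|/2}q(j,k\vee k')$, where $q(j,k)=2^{(2\gamma+1/2)j+\beta k}/n$. By (23), at the vertices of $\Pi$,
$$q(J,J)=\rho\,2^{-(\alpha_1+s-1/2)(k_1^*-J)}\le\rho,\qquad q(0,0)\le q(J,0)\le\rho2^{-\beta J},\qquad q(0,K)\le\rho2^{-(s-1/2)K}.$$
So for small $c$, the convex function $w\mapsto\log_2(q(w)/\rho)+c|w-(k_1^*,k_1^*)|$ is nonpositive at the vertices, hence on all of $\Pi$. It follows that $\mathcal Q_\iota\le\rho2^{-c|\iota-\iota_1^*|}$ on $\mathcal S$. By (27), $\Sigma_{\mathcal Q}\le C\rho$.

**Step 6: the sum $\Sigma_{\mathcal L}$.** Suppose first that $\beta>1$. By (24),
$$\mathcal L_\iota\le2^{-c|k'-j|}g(j,k),\qquad g(j,k)=2^{(\gamma+1/2-s)j+(\beta-1)k/2}/\sqrt n.$$
We have
$$g(0,K)=\rho\,2^{-(\alpha_2+s-1/2)(k_2^*-K)/2},\qquad g(J,J)^2=\rho\,q(J,J)2^{-J/2}\le\rho^22^{-J/2}.$$
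Since $\beta>1$, the values at $(0,0)$ and $(J,0)$ are at most $\rho n^{-c}$. The convexity argument of Step 5 gives $\mathcal L_\iota\le\rho2^{-c|\iota-\iota_2^*|}$ on $\mathcal S$. By (27), $\Sigma_{\mathcal L}\le C\rho$.

Now suppose $\beta\le1$, and put $\Gamma=\gamma+\beta_+/2$. By (23), $2^{(2\Gamma+1/2)J}/n\le\rho$. Therefore, on $\mathcal S$,
$$\mathcal L_\iota\le2^{(\Gamma-s)j}/\sqrt n\le n^{-1/2}\vee\rho2^{-J/4}.$$
The set $\mathcal S$ has $O(\ell^3)$ elements. If $s<s_*$, the right side is at most $\rho n^{-c}$, so $\Sigma_{\mathcal L}\le C\rho$. In the exceptional case $s=s_*$, $\beta=1$, we get $\Sigma_{\mathcal L}\le C\ell^4\rho$.

There remains the case $s\ge s_*$, $\beta<1$, which includes every $s>s_*$. Here $s\ge\Gamma+\frac14$, so we can pick $a$ with $\beta_+/2<a<\frac12\wedge(s-\gamma)$. Using $2^{-|k-k'|/2}\le2^{a(k'-k)}$, we obtain for every $\iota$
$$\sqrt n\,\mathcal L_\iota\le2^{-(a-\beta/2)k-(s-\gamma-a)(j\vee k')}\le2^{-c|\iota|},\qquad\text{so}\qquad\sqrt\ell\sum_{\iota\notin\mathcal P}\mathcal L_\iota=o(n^{-1/2}). \tag{28}$$
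As $x_\iota^+=0$ on $\mathcal P$, this gives $\Sigma_{\mathcal L}\le Cn^{-1/2}$.

**Step 7: the last sum in (20).** The logarithms of $\mathcal L_\iota$ and $\mathcal Q_\iota$ are Lipschitz in $\iota$, while $e^{-x_\iota^-/8}$ has Gaussian decay in $\operatorname{dist}(\iota,\mathcal A)$ over the range of summation. By (26), the $\mathcal L$ terms contribute at most $C\sum_{\mathcal A}\mathcal L_\iota$, and the $\mathcal Q$ terms at most $C\sum_{\mathcal A}\mathcal Q_\iota$.

Each of these finitely many terms is monotone in $k_i\in[0,k_i^*+C]$. Evaluating at the two ends gives
$$\mathcal Q_{k_1,k_1,k_1}\le C(n^{-1}\vee\rho_1),\qquad\mathcal L_{k_1,k_1,k_1}\le C(n^{-1/2}\vee\rho_1),\qquad\mathcal L_{0,k_2,0}\le C(n^{-1/2}\vee\rho_2).$$
Also $\mathcal L_{0,0,k_2}\le n^{-1/2}$ and $\mathcal Q_{0,k_2,0}=\mathcal Q_{0,0,k_2}=n^{-1/2}\mathcal L_{0,k_2,0}$. So the $\mathcal Q$ terms contribute $O(\rho)$, and the $\mathcal L$ terms $O(\rho\vee n^{-1/2})$. If $s>s_*$, the $\mathcal L$ terms contribute $o(n^{-1/2})$, by (28), since the indices lie outside $\mathcal P$.

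**Conclusion.** For $s\le s_*$, the risk bound of Theorem 4.2 follows from (19), (20), Proposition 3.1, (25) and Steps 5 to 7. An extra power of $\ell$ appears only when $\beta=0$, or when $\beta=1$ and $s=s_*$. These are the exceptional cases.

Let $s>s_*$. Then $\ell\rho=o(n^{-1/2})$. By (28), the right side of (20) is $o(n^{-1/2})$, uniformly on the ball. The last terms of (11), summed over $\mathcal S$, have norm at most $C\Sigma_{\mathcal Q}=o(n^{-1/2})$. Only (12) remains. By (8), (9) and (28),
$$\|\langle u_\iota(Y),\nu_\iota\rangle\|_{\mathbb P}\le\sigma_u\|\nu_\iota\|\le C\sqrt n\,\mathcal L_\iota\le C2^{-c|\iota|}.$$
So $F_{\mathcal S}$ is bounded in $\mathbb L^2(f_Y)$ and converges there to $F$. This gives the rate $1/n$, and (10) follows as in Section 7.4.

For the upper bound in Theorem 3.2 with $s\le s_*$, delete the factor $\sqrt\ell$ from $\rho_0$ and from (23), and use the estimator $\sum_{\mathcal S}\hat\theta_\iota$. Proposition 3.1 and Steps 2, 3, 5 and 6, with every $x_\iota^+$ replaced by $0$, give the result. ∎

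### 7.6. Proof of the lower bound in Theorem 3.2 and of Theorem 4.3

We combine the chi-square method for mixtures (Ingster and Suslina, 2003) with the constrained risk argument of Brown and Low (1996).

Let $\mathbb P_0$ be the law of the sample under a density $f_0$. Let $\bar{\mathbb P}$ be a mixture of its laws under densities $f$ with $\theta(f)\ge\theta(f_0)+\Delta$, where $\Delta>0$. Put $\mathcal X=\mathbb E_0(d\bar{\mathbb P}/d\mathbb P_0)^2$. Every estimator $\check\theta$ has
$$\text{risk}\ge\frac{\Delta^2}{16\mathcal X}\ \text{ at }f_0,\qquad\text{or}\qquad\text{risk}\ge\frac{\Delta^2}8\ \text{ at one of the }f. \tag{29}$$
Indeed, let $E=\{\check\theta\ge\theta(f_0)+\Delta/2\}$. If the first alternative fails, then $\mathbb P_0(E)\le1/(4\mathcal X)$. The Cauchy-Schwarz inequality gives $\bar{\mathbb P}(E)\le1/2$, which implies the second.

*The central density.* Let $\phi$ be the standard normal density. It is a multiple of $\varphi_0$, so $|\phi|_s=0$. Fix an even $M>s\vee s'+1$, with $s'=s$ for Theorem 3.2. Let $\varpi$ be the density proportional to $\langle x\rangle^{-M}$. For $R\ge1$, with $R=1$ if $s\le1/2$, put
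$$p_R=R^{-s-1/2},\qquad f_0=(1-c_0Rp_R)\,\phi+c_0p_R\,\varpi(\cdot/R).$$
By (5), a small fixed $c_0$ ensures $|f_0|_s^2\le L/4$ for all $R$, and also $f_0\in W_H^{s'}(L')$ when $R=1$. Both $f_0$ and $g_0=f_0\star f_\varepsilon$ are at least $cp_R\langle x/R\rangle^{-M}$. Every derivative of $f_0$ is bounded in $\mathbb L^2$, uniformly in $R$.

*Perturbations.* Let $\zeta$ be a real Schwartz function with $\zeta(0)=1$, and with $\zeta^*$ supported in a small fixed interval around $0$. Consider real functions
$$\Psi(x)=\zeta(x/R)\sum_t\xi(t)e^{\mathrm itx}.$$
The sum is over finitely many uniformly separated frequencies with $|t|\asymp T\ge1$. If $R>1$, we also require $\operatorname{dist}(t,Z)\le C/R$. Then $\Psi^*$ is a sum of bumps of width $O(1/R)$, whose supports are disjoint and avoid $0$. In particular $\int\Psi=0$.

The set $Z$ is symmetric. So (D) and Taylor's formula give $|(f_\varepsilon^*)^{(i)}|\le C_iT^{-\gamma}R^{i-r}$ on these supports, for every $i$. When $R=1$ this needs only (D). Multiplication by $(x/R)^i$ corresponds to $R^{-i}$ times the $i$-th derivative of the Fourier transform. With $A^2=\sum_t|\xi(t)|^2$, Plancherel's identity and (5) therefore give
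$$\|\Psi\|^2\asymp RA^2,\qquad|\Psi|_s^2\le CR(R\vee T)^{2s}A^2,\qquad\int\frac{(\Psi\star f_\varepsilon)^2}{g_0}\le\frac{CR^{1-2r}A^2}{p_RT^{2\gamma}}. \tag{30}$$

*Many oscillations.* Let $T$ be a large integer and $R\in\{1,T\}$. If $R=T$, take $\omega,\omega_0$ from (P). If $R=1$, take $\omega=1$ and $\omega_0=0$. The Fejér kernel $\Phi(y)=T^{-1}\sum_{|q|<T}(1-|q|/T)e^{\mathrm iqy}$ is nonnegative and satisfies $\sum_{m=1}^T\Phi(y-2\pi m/T)=1$. For $\xi\in\mathbb R^T$ put
$$\Psi_\xi(x)=\zeta(x/R)\cos\big((2T\omega+\omega_0)x\big)\sum_{m=1}^T\xi_m\Phi(\omega x-2\pi m/T).$$
Its frequencies are $\pm(\omega q+\omega_0)$ with $T<q<3T$, so (30) applies. The discrete Parseval identity and the bounds $\frac12\le y^2+(1-y)^2\le1$ on $[0,1]$ give $A^2\asymp\|\xi\|^2/T$.

For $\xi\in\{-1,1\}^T$ we have $|\Psi_\xi(x)|\le|\zeta(x/R)|$. Let $a=c_2T^{-s}R^{-1/2}$, so that $a\le c_2p_R$. For small $c_2$, the function $f_\xi=f_0+a\Psi_\xi$ is a density in $W_H^s(L)$. Since $f_0$ is uniformly smooth, $\langle f_0,a\Psi_\xi\rangle$ decays faster than any power of $T$. Hence
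$$\theta(f_\xi)-\theta(f_0)\ge\Delta:=cT^{-2s}.$$

Define the matrix $\mathbf G$ by $\xi^\top\mathbf G\xi'=\int(\Psi_\xi\star f_\varepsilon)(\Psi_{\xi'}\star f_\varepsilon)/g_0$. By (30), $\|\mathbf G\|_{\rm op}\le CR^{1-2r}p_R^{-1}T^{-2\gamma-1}$. For independent uniform sign vectors $\xi,\xi'$,
$$\mathcal X=\mathbb E(1+a^2\xi^\top\mathbf G\xi')^n\le\mathbb Ee^{na^2\xi^\top\mathbf G\xi'}\le e^{n^2a^4T\|\mathbf G\|_{\rm op}^2/2}\le\exp\big(Cn^2T^{-4s-4\gamma-1}R^{2s+1-4r}\big).$$
We apply (29) with three choices.

- With $R=1$ and $T\asymp n^{2/(4s+4\gamma+1)}$, $\mathcal X$ is bounded. This gives the second term of (3).
- With $R=T\asymp n^{1/(s+2\gamma+2r)}$, $\mathcal X$ is bounded. This gives the third term.
- With $R=1$ and $T=\lceil C_2(n/\sqrt\ell)^{2/(4s+4\gamma+1)}\rceil$, a large $C_2$ makes $\mathcal X\le n^{\delta/2}$. Since $f_0\in W_H^{s'}(L')$, the hypothesis of Theorem 4.3 excludes the first alternative of (29). This proves Theorem 4.3.

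*One oscillation.* Fix $z\in Z$, which is nonzero. Put $\Psi=\zeta(x/R)\cos(zx)$ and $f_1=f_0+c_2p_R\Psi$. By (30) with $T=1$, this is a density in $W_H^s(L)$ for small $c_2$.

Since $s>1/2$, we have $Rp_R\to0$, and so $\langle f_0,\Psi\rangle\to e^{-z^2/2}$ as $R\to\infty$. Hence $\theta(f_1)-\theta(f_0)\ge cp_R$. By (30), $\mathcal X\le\exp(CnR^{1/2-s-2r})$. The choice $R=n^{1/(s+2r-1/2)}$ gives the fourth term of (3).

*The parametric term.* Take $R=1$ and $f_1=f_0-n^{-1/2}f_0''$. Since $|f_0''|\le Cf_0$ and $|f_0''|_s<\infty$, this is a density in $W_H^s(L)$ for large $n$. Convolution does not increase the chi-square divergence, so $\mathcal X\le(1+C/n)^n\le C$. Finally, $\theta(f_1)-\theta(f_0)\ge2n^{-1/2}\|f_0'\|^2$. This gives the first term of (3). ∎

## APPENDIX A. CONCENTRATION INEQUALITIES

**A.1. Scalar inequalities.** Let $\xi_1,\dots,\xi_N$ be i.i.d. with $|\xi_i|\le b$ and $\mathbb E\xi_i^2=m^2$. For $x>0$,
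$$\mathbb P\Big(\Big|\frac1N\sum_i\xi_i-\mathbb E\xi_1\Big|>m\sqrt{\frac{2x}N}+\frac{bx}N\Big)\le2e^{-x},\qquad\mathbb P\Big(\frac1N\sum_i\xi_i^2<m^2-bm\sqrt{\frac{2x}N}\Big)\le e^{-x}.$$
The first is Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). The second follows from Chernoff's method, using $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\mathbb E\xi_1^4\le b^2m^2$.

**A.2. Operator Bernstein inequality** (Tropp, 2015, Theorem 7.7.1). Let $\mathbf X_i$ be independent centred Hermitian matrices with $\lambda_{\max}(\mathbf X_i)\le b$, and let $V\succeq\sum_i\mathbb E\mathbf X_i^2$. For $t\ge\|V\|^{1/2}+b/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\mathbf X_i\Big)\ge t\Big)\le4\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$
In Lemma 7.1 we apply this to the projections of $u$ on increasing finite-dimensional subspaces. The resulting bound does not depend on the dimension, so it passes to the limit.
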